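\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\MP}{\mathcal{MP}}
\newcommand{\la}{\lambda}
\newcommand{\be}{\beta}
\newcommand{\Om}{\Omega}
\newcommand{\ka}{\kappa}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{A Balian--Low Theorem for\\ Sub-Nyquist Sampling of Smooth Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

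\begin{abstract}
We determine how many samples are needed for stable recovery of $N$ pulses with unknown, off-grid delays and Doppler shifts. The samples are nonadaptive and complex linear, the guarantees are worst case, and the pulse shapes lie in a known $L$-dimensional space of Schwartz functions. Suppose the shifts range over a growing square. With fewer than $2N(L+1)$ samples, every sampler amplifies noise faster than any power of the area, even for widely separated pulses. With $2N(L+1)$ samples the amplification can be made polynomial, provided the pulses are separated and the shape space satisfies a nondegeneracy condition that always holds for $L=1$. A known pulse therefore requires exactly $4N$ samples, although the signal has $2N$ complex degrees of freedom and $2N$ samples suffice on a coarse grid. For Gaussian pulses in a disc of area $A\geq 4N$ we need no separation, and the transition is sharper. There $2N$ samples determine the signal, any $4(1-\delta)N$ samples amplify noise exponentially in $A$, and $4(1+\delta)N$ samples can have an amplification that depends only on $A/N$ and $\delta$. The general lower bound extends the winding argument behind the Balian--Low theorem from Gabor bases to arbitrary sampling waveforms.
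\end{abstract}

\section{Introduction}\label{sec:intro}

A guiding principle of sub-Nyquist sampling is that the number of samples should be set by the number of unknowns in a signal, its rate of innovation, and not by its bandwidth. For a stream of $N$ delayed copies of a known pulse the principle holds in a strong form: $2N$ Fourier coefficients determine the delays and amplitudes \cite{VMB02}, and a bank of mixers and integrators can acquire them \cite{GTE11}. For $N$ point sources in an image, $2N$ complex moments play the same role \cite{SD07}.

Matusiak and Eldar \cite{ME12} extended the mixer architecture to pulses of unknown shape, and to radar signals, in which every pulse is both delayed and shifted in frequency. Their waveforms are built from a Gabor frame. By the Balian--Low theorem \cite{BHW95} a Gabor basis cannot be well localized, so the frame has to be redundant, and its redundancy multiplies the number of samples. This raises a basic question. Is the penalty an artifact of expanding the signal in a Gabor frame, or does every sampler have to pay it? The classical theorem gives no answer. It concerns complete systems of time-frequency shifts, whereas a sub-Nyquist sampler is far from complete and its waveforms need have no structure.

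In this paper we show that for smooth pulses a penalty is unavoidable, and we compute it exactly. We consider all nonadaptive complex linear samplers and measure their worst-case noise gain. Let the shapes lie in a known $L$-dimensional space of Schwartz functions, and let the delay-Doppler pairs be separated points of a large square. Under a nondegeneracy condition on the space, the gain can be polynomial in the area of the square if and only if there are at least $2N(L+1)$ samples. On a coarse grid of delays and Doppler shifts the corresponding number is $2NL$. The penalty is thus two samples per pulse, and for a known pulse it doubles the count from $2N$ to $4N$.

Counting unknowns does not reveal this threshold, and neither does asking for uniqueness. For a Gaussian pulse, $2N$ samples determine every signal in the model. Nevertheless, all samplers with fewer than $4N$ samples are exponentially ill conditioned. The effect is also distinct from the difficulty of resolving close pulses, since our general lower bound uses only pulses that are far apart. Its source is that delays and Doppler shifts do not commute.

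The proof closes a piece of the delay-Doppler plane into a torus, as the Zak transform does in the classical argument. On a product of such tori, topology forces a sampler with too few outputs to annihilate very many signals. Some of them have pulses on the seams along which the tori were glued, and may fall outside the model. Smoothness of the pulse allows us to bound their number by B\'ezout's theorem, and there are too few of them to account for the total.

Section~\ref{sec:problem} defines the model and states the results. Section~\ref{sec:families} constructs the families of pulses on a torus, and Section~\ref{sec:lower} uses them to prove the lower bound. Matching samplers are given in Section~\ref{sec:upper}. Section~\ref{sec:gauss} treats Gaussian pulses, and Section~\ref{sec:related} compares the results with earlier work. Two standard estimates are proved in the appendices.

\section{Problem Formulation and Main Results}\label{sec:problem}

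\subsection{Notation}

Signals belong to the complex space $L_2(\R)$, and $\widehat f(\omega)=\int f(t)e^{-2\pi i\omega t}dt$. For a delay-Doppler pair $\la=(x,\nu)$ we write $\abs{\la}=\max(\abs{x},\abs{\nu})$ and
\[
\pi(\la)f(t)=e^{2\pi i\nu t}f(t-x).
\]
These unitary operators satisfy
\begin{equation}\label{eq:comm}
\pi(\la)\pi(\la')=e^{-2\pi i x\nu'}\pi(\la+\la').
\end{equation}
In particular $\pi(p)\pi(p')=\pi(p+p')$ for $p,p'\in\Z^2$. A set is $\Delta$-separated if any two of its points satisfy $\abs{\la-\la'}\geq\Delta$. Matrices and coefficient vectors are set in boldface. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the pulse space $V$ introduced next.

\subsection{Problem Formulation}

Fix an $L$-dimensional complex space $V$ of Schwartz functions, for instance of smooth pulses of finite duration. For a region $D\subset\R^2$ and $\Delta\geq0$, let $\MP(N,V,D,\Delta)$ be the set of signals
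\begin{equation}\label{eq:model}
f=\sum_{n=1}^{N'}\pi(\la_n)v_n,\qquad N'\leq N,\quad v_n\in V,
\end{equation}
whose positions $\la_n$ form a $\Delta$-separated subset of $D$. Positions and shapes are unknown. When $L=1$ this is the usual model for the echoes of a known radar pulse. Counting a position as one complex number, the signal has $N(L+1)$ complex degrees of freedom.

A \emph{sampler} with $m$ samples is a map $\Phi:L_2(\R)\to\C^m$ of the form
\[
(\Phi f)_l=\int f(t)q_l(t)\,dt,\qquad q_1,\dots,q_m\in L_2(\R),
\]
normalized so that $\norm{\Phi}\leq1$. Every bounded complex linear map has this form up to scaling, so systems with filters are included. The \emph{noise gain} of $\Phi$ on a class is
\[
\ka(\Phi)=\sup_{f\neq f'}\frac{\norm{f-f'}_2}{\norm{\Phi f-\Phi f'}_2}\in[1,\infty],
\]
where $f,f'$ range over the class. We let $\ka_m$ be the infimum of $\ka(\Phi)$ over all samplers with $m$ samples. It is nonincreasing in $m$.

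The gain describes the best possible decoder. If the samples are perturbed by noise of norm at most $\eta$, then any signal of the class that is consistent with them is within $2\ka(\Phi)\eta$ of the input. Conversely, the data $(\Phi f+\Phi f')/2$ show that no decoder can guarantee an error below $\ka(\Phi)\eta$.

For the upper bound we need shifts to be distinguishable from changes of shape. For $r>0$ and an angle $\theta$ put
\[
D_{r,\theta}=\frac{\pi(r\cos\theta,r\sin\theta)-I}{r},\qquad
D_{0,\theta}=2\pi i t\sin\theta-\cos\theta\,\frac{d}{dt}.
\]
We call $V$ \emph{nondegenerate} if $D_{r,\theta}v\notin V$ for all $r\geq0$, all $\theta$ and all nonzero $v\in V$.

Every one-dimensional $V$ is nondegenerate, because these operators have no eigenvectors in the Schwartz class. Indeed, if $v$ is an eigenvector of $\pi(\la)$ with $\la\neq0$, then $\abs v$ or $\abs{\widehat v}$ is periodic. An eigenvalue of the skew-symmetric operator $D_{0,\theta}$ is imaginary, so the eigenvector has constant modulus or is supported at a point. For general $L$, one example is the span of smooth pulses whose supports are disjoint intervals of different lengths.

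\subsection{Main Results}

Throughout the paper,
\[
M=2N(L+1).
\]
Our main result is a lower bound for every sampler with fewer than $M$ samples.

\begin{theorem}\label{thm:lower}
Let $V$ be any $L$-dimensional space of Schwartz functions. For every $s>0$ there is a constant $c=c(V,s)>0$ with the following property. Let $N\geq1$, $D=[0,\be]\times[0,\Om]$,
\[
\rho=\min\big\{\be,\ \Om,\ \sqrt{\be\Om/N}\big\},
\]
and $\Delta\leq\rho/18$. If $m\leq(1-\delta)M$ with $0<\delta\leq1$, then on $\MP(N,V,D,\Delta)$
\[
\ka_m\geq c\,\rho^{\,s\delta}.
\]
\end{theorem}

For a square, $\rho^2$ is the area per pulse. The choice $\delta=1/M$ covers a sampler that is a single sample short. For fixed $\delta$ the bound is uniform in $N$. The next theorem shows that the number $M$ is exact.

\begin{theorem}\label{thm:upper}
Let $V$ be a nondegenerate $L$-dimensional space of Schwartz functions. There are constants $C$ and $\Delta_V$ with the following property. Let $D=[0,\be]\times[0,\Om]$ with $\be,\Om\geq1$ and $a=\be\Om/N\geq1$, and let $\Delta\geq\Delta_V$. If $M\leq m\leq2M$, then on $\MP(N,V,D,\Delta)$
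\begin{equation}\label{eq:upper}
\ka_m\leq C\sqrt a\,(Ca)^{M/(m-M+1)}.
\end{equation}
If the positions are restricted to the grid $\Delta\Z^2$ with $\Delta\geq\Delta_V$ an integer, the same statement holds with $2NL$ in place of $M$.
\end{theorem}

\begin{corollary}\label{cor:threshold}
Fix $N$, a nondegenerate $V$ and $\Delta\geq\Delta_V$, and let $D=[0,\be]^2$ with $\be\to\infty$. Then $\ka_m$ is bounded by a power of $\be$ if and only if $m\geq2N(L+1)$. For every known Schwartz pulse the condition is $m\geq4N$.
\end{corollary}

These results separate the two regimes when the area per pulse is large. For the Gaussian pulse we can also treat a fixed density of pulses, with no separation.

\begin{theorem}\label{thm:gauss}
Let $V$ be spanned by $e^{-\pi t^2}$, let $D$ be a Euclidean disc of area $A\geq1$ centered at the origin, and consider the class $\MP(N,V,D,0)$.
\begin{itemize}
\item[(i)] There is a sampler with $2N$ samples that is injective on the class.
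\item[(ii)] Let $M_*=\min(4N,A)$. If $m\leq(1-\delta)M_*$ with $0<\delta\leq1$, then
\[
\ka_m\geq\frac{1}{5\sqrt{M_*}}\exp\Big(\frac{\delta^3A}{32}\Big).
\]
\item[(iii)] If $4N\leq A$ and $4N\leq m\leq8N$, then \eqref{eq:upper} holds with $M=4N$, $a=A/N$ and an absolute constant $C$.
\end{itemize}
\end{theorem}

At any fixed density $N/A\leq1/4$, the optimal gain therefore drops from exponential in $A$ to bounded as $m/N$ crosses $4$. At density $1/4$ and above, a bounded gain requires $(1-o(1))A$ samples, which is the full time-bandwidth product of the region. Table~\ref{tab:summary} summarizes the case of a known pulse.

\begin{table}[hbt]\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l||c|c|c}
\textbf{Model} & \textbf{Threshold} & \textbf{Gain at $(1-\delta)\times$ threshold} & \textbf{Gain at $(1+\delta)\times$ threshold}\\ \hline\hline
Schwartz pulse, coarse grid & $2N$ & infinite & $\leq(Ca)^{1/2+1/\delta}$\\ \hline
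Schwartz pulse, separated, off the grid & $4N$ & above every power of $a$ & $\leq(Ca)^{1/2+1/\delta}$\\ \hline
Gaussian pulse, no separation & $4N$ & $\geq e^{\delta^3aN/32}/(10\sqrt N)$ & $\leq(Ca)^{1/2+1/\delta}$
\end{tabular}
\caption{Optimal noise gain for $N$ echoes of a known pulse, with area $a$ per echo and fixed $0<\delta<1$. In the first two rows the region is a square and $a$ is large. In the last it is a disc and $a\geq4$.}
\label{tab:summary}
\end{table}

\section{Quasi-Periodic Families of Pulses}\label{sec:families}

\subsection{Almost Orthogonality}

We measure localization by the norm
\[
\norm{g}_*=\norm{(1+\abs t)^3g}_2+\norm{(1+\abs\omega)^3\widehat g}_2 .
\]
On $V$ it is equivalent to $\norm{\cdot}_2$. For a Schwartz function $v$, the map $\la\mapsto\pi(\la)v$ is infinitely differentiable in this norm.

\begin{lemma}\label{lem:orth}
There is an absolute constant $C_0$ such that for every finite $1$-separated set $\Lambda$, all functions $g_\la$ and all $b\geq1$,
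\begin{equation}\label{eq:offdiag}
\sum_{\substack{\la,\la'\in\Lambda\\ \abs{\la-\la'}\geq b}}\abs{\inner{\pi(\la)g_\la}{\pi(\la')g_{\la'}}}\leq\frac{C_0}{b}\sum_{\la\in\Lambda}\norm{g_\la}_*^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:bessel}
\Big\lVert\sum_{\la\in\Lambda}\pi(\la)g_\la\Big\rVert_2^2\leq(1+C_0)\sum_{\la\in\Lambda}\norm{g_\la}_*^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $1+\abs{x-x'}\leq(1+\abs{t-x})(1+\abs{t-x'})$. Using this with the Cauchy--Schwarz inequality, in time and in frequency, bounds each inner product by $\norm{g_\la}_*\norm{g_{\la'}}_*(1+\abs{\la-\la'})^{-3}$. For $l\geq1$ there are $O(l)$ points $\la'$ with $l\leq\abs{\la-\la'}<l+1$. Summing over $l\geq\lfloor b\rfloor$ and using $2uv\leq u^2+v^2$ gives \eqref{eq:offdiag}. The case $b=1$ gives \eqref{eq:bessel}.
\end{proof}

\subsection{Closing the Delay-Doppler Plane}

Fix an integer $R\geq2$. For $p=(p_1,p_2)\in\Z^2$, let $\bar p\in\{0,\dots,R-1\}^2$ be its residue modulo $R$. Let
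\[
\phi(\sigma)=\cos^2(\pi\sigma_1/2)\cos^2(\pi\sigma_2/2)\quad\text{for }\sigma\in[-1,1]^2,
\]
and $\phi=0$ elsewhere. The integer translates of $\phi$ sum to one. For $\la=(x,\nu)$ define an operator from $V$ to $L_2(\R)$ by
\begin{equation}\label{eq:U}
U(\la)=\sum_{p\in\Z^2}\phi(\la-p)\,\pi(\bar p-p)\pi(\la)
=\sum_{p\in\Z^2}\phi(\la-p)\,e^{2\pi ip_1\nu}\,\pi(\bar p)\pi(\la-p).
\end{equation}
The two sums agree by \eqref{eq:comm}.

Divide $[0,R]^2$ into $R^2$ closed unit \emph{cells}. On each cell only the four corners $p$ contribute to \eqref{eq:U}. We call the $2R-1$ cells that are not contained in $[0,R-1]^2$ \emph{seam cells}. The first sum in \eqref{eq:U} shows the following.
\begin{itemize}
\item[(a)] If $\la\in[0,R-1]^2$, then $U(\la)v=\pi(\la)v$ is a single pulse.
\item[(b)] For any $\la\in[0,R]^2$, $U(\la)v$ is a sum of at most four pulses. Their positions lie in $[-1,R]^2$ and are $R$-separated. Their shapes are multiples of $v$, with coefficients whose moduli sum to one.
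\end{itemize}
Thus a pulse that leaves the square on one side fades out while a copy fades in on the opposite side.

\subsection{Truncated Expansions}

Let $\psi$ be a smooth function that equals one on $[-1,1]^2$ and is supported in $(-2,2)^2$. Expand $\sigma\mapsto\psi(\sigma)\pi(\sigma)v$ in a Fourier series of period $4$. Let $P_d(\sigma)v$ be the sum of the terms with frequencies $e^{i\pi(l_1\sigma_1+l_2\sigma_2)/2}$, $\abs{l_1},\abs{l_2}\leq d$. By integration by parts the coefficients decay faster than any power in the norm $\norm{\cdot}_*$. Hence
\begin{equation}\label{eq:eps}
\epsilon_d:=\sup\big\{\norm{\pi(\sigma)v-P_d(\sigma)v}_*:\ \sigma\in[-1,1]^2,\ v\in V,\ \norm v_2=1\big\}\leq C(V,s)\,d^{-s}
\end{equation}
for every $s>0$ and $d\geq1$. The truncated family is
\begin{equation}\label{eq:Ud}
U_d(\la)=\sum_{p\in\Z^2}\phi(\la-p)\,e^{2\pi ip_1\nu}\,\pi(\bar p)P_d(\la-p).
\end{equation}
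It is continuous. Shifting the index $p$ by $(R,0)$ or $(0,R)$ shows that
\begin{equation}\label{eq:quasi}
U_d(x+R,\nu)=e^{2\pi iR\nu}U_d(x,\nu),\qquad U_d(x,\nu+R)=U_d(x,\nu).
\end{equation}
For $R=1$ these would be the relations of the Zak transform. Here the factor $e^{2\pi iR\nu}$ winds $R^2$ times as $\nu$ runs through $[0,R]$, once for each unit of area.

\section{Sampling Below the Threshold}\label{sec:lower}

\subsection{Counting Annihilated Signals}

The following proposition is the core of the paper.

\begin{proposition}\label{prop:zero}
Let $k,d\geq1$, $j\geq0$ and $R\geq2$ be integers with
\begin{equation}\label{eq:cond}
(R/2)^{j+1}\geq(8d+50)^{2k(L+1)},
\end{equation}
and let $m=k(L+1)-1$. For any bounded linear maps $\Phi_1,\dots,\Phi_k:L_2(\R)\to\C^m$ there are points $\la_1,\dots,\la_k\in[0,R]^2$ and a nonzero $\bv=(v_1,\dots,v_k)\in V^k$ such that
\[
\sum_{n=1}^k\Phi_nU_d(\la_n)v_n=0
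\]
and all but at most $j$ of the points lie in $[0,R-1]^2$.
\end{proposition}

We use three classical facts.
\begin{itemize}
\item[(F1)] Consider a continuous section of a complex vector bundle of rank $m$ over a closed oriented manifold of real dimension $2m$. If its zeros are isolated, their indices sum to the top Chern number of the bundle. A nondegenerate zero has index $\pm1$ \cite{BT82}.
\item[(F2)] Let $E$ be a complex bundle of rank $e$, let $\mathbb P(E)$ be the bundle of its lines, and let $\xi$ be the first Chern class of the dual $\mathcal O(1)$ of the tautological line bundle. The integral of $\xi^{e-1+k}$ along the fibers is the part of degree $2k$ of $c(E)^{-1}$, where $c(E)$ is the total Chern class \cite{BT82}, \cite{F98}.
\item[(F3)] A system of $n$ real polynomial equations of degree at most $b$ in $n$ real unknowns has at most $b^n$ nondegenerate solutions \cite{BCR98}.
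\end{itemize}

\begin{proof}
Identify $V$ with $\C^L$. Given $m\times L$ matrices $\bZ_{n,p}$, for $n\leq k$ and $p\in\{0,\dots,R-1\}^2$, put
\[
\bF_n(\la)=\Phi_nU_d(\la)+\sum_{p\in\Z^2}\phi(\la-p)e^{2\pi ip_1\nu}\bZ_{n,\bar p},\qquad
\Psi=\sum_{n=1}^k\bF_n(\la_n)v_n .
\]
The matrices $\bZ_{n,p}$ are a perturbation that will tend to zero. Each $\bF_n$ satisfies \eqref{eq:quasi}.

\emph{Step 1: the bundle.} Let $\mathcal L$ be the line bundle over the torus $\R^2/R\Z^2$ obtained from $\R^2\times\C$ by the identifications
\[
(x,\nu,v)\sim(x+R,\nu,e^{-2\pi iR\nu}v)\sim(x,\nu+R,v).
\]
They are compatible because $R^2$ is an integer. The Chern number of $\mathcal L$ is $\pm R^2$, the winding number of the gluing function. Over the product of $k$ tori, let $\mathcal L_n$ be the copy of $\mathcal L$ on the $n$th factor, and set
\[
E=\bigoplus_{n=1}^k\mathcal L_n^{\oplus L},\qquad X=\mathbb P(E).
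\]
Then $X$ is a closed oriented manifold of real dimension $2k+2(kL-1)=2m$. By \eqref{eq:quasi}, $\Psi$ is a well defined map $E\to\C^m$ that is linear on the fibers. It is therefore a section of $\mathcal O(1)^{\oplus m}$ over $X$.

Let $\gamma_n$ be the first Chern class of $\mathcal L_n$. Since $\gamma_n^2=0$,
\[
c(E)^{-1}=\prod_n(1+\gamma_n)^{-L}=\prod_n(1-L\gamma_n).
\]
By (F2), the top Chern number of $\mathcal O(1)^{\oplus m}$ is
\begin{equation}\label{eq:euler}
\int_X\xi^m=\pm(LR^2)^k .
\end{equation}

\emph{Step 2: general position.} Call a product of $k$ cells a \emph{box}. At any point of $X$ some $v_n$ is nonzero, and some corner $p$ has $\phi(\la_n-p)>0$. The corners of a cell have different residues, so varying $\bZ_{n,\bar p}$ alone moves $\Psi$ in any direction of $\C^m$. Also, $\Psi$ is smooth over the relative interior of each face of each box. By the parametric form of Sard's theorem, the following hold for almost every perturbation. There are no zeros over the boundaries of the boxes, and none at which the first coordinate of $v_1$ vanishes, since these sets have dimension below $2m$. All remaining zeros are nondegenerate. By (F1) and \eqref{eq:euler}, there are then at least $R^{2k}$ zeros.

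\emph{Step 3: zeros over one box.} On the cell $q+[0,1]^2$ write $\la=q+\sigma$. By \eqref{eq:Ud}, $e^{-2\pi iq_1\nu}\bF_n(\la)$ is a Laurent polynomial in $e^{i\pi\sigma_1/2}$ and $e^{i\pi\sigma_2/2}$. Its exponents are at most $d'=d+6$ in modulus: $P_d$ contributes $d$, $\phi$ contributes $2$, and the factor $e^{2\pi i(p_1-q_1)\nu}$ contributes at most $4$. Note that $d'$ depends neither on $R$ nor on the cell.

Substitute $\tau_l=\tan(\pi\sigma_l/4)$, so that $e^{i\pi\sigma_l/2}=(1+i\tau_l)/(1-i\tau_l)$. Then
\[
\bF_n(\la)=e^{2\pi iq_1\nu}(1+\tau_1^2)^{-d'}(1+\tau_2^2)^{-d'}\,\mathbf Q_n(\tau_1,\tau_2),
\]
where $\mathbf Q_n$ is a matrix polynomial of total degree at most $4d'$. Absorb the nonvanishing scalar factor into $v_n$, and then scale $\bv$ so that the first coordinate of $v_1$ is one. In these smooth coordinates, $\Psi=0$ is a system of $2m$ real equations of degree at most $4d+25$ in $2m$ real unknowns. By (F3), at most $(4d+25)^{2m}$ zeros lie over any one box.

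\emph{Step 4: comparison.} The number of boxes with more than $j$ seam cells is zero if $j\geq k$. Otherwise it is at most
\[
\binom{k}{j+1}(2R)^{j+1}R^{2(k-j-1)}\leq2^k(2/R)^{j+1}R^{2k}.
\]
Since $2^k(4d+25)^{2m}<(8d+50)^{2k(L+1)}$, condition \eqref{eq:cond} implies that fewer than $R^{2k}$ zeros lie over these boxes. By Step 2, some zero lies over a box with at most $j$ seam cells. The part of $X$ over such boxes is compact. Letting the perturbation tend to zero and passing to a convergent subsequence of zeros completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Since $\ka_m\geq1$, we may assume that $\rho^\delta$, and hence also $\rho$, exceeds a large constant depending on $V$. Let $\Phi$ be a sampler with $m\leq(1-\delta)M$ samples, and set
\[
k=\Big\lfloor\frac{m}{L+1}\Big\rfloor+1,\qquad j=\Big\lfloor\frac{2N-k}{3}\Big\rfloor,\qquad R=\lfloor\rho/9\rfloor .
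\]
Then $k\leq2N$, $k+3j\leq2N$ and $R\geq\rho/18\geq\Delta$. Moreover,
\[
j+1\geq\frac{2N-k+1}{3}\geq\frac{2N\delta}{3}\geq\frac{k\delta}{3}.
\]
Let $d$ be the largest integer with $8d+50\leq(R/2)^{\delta/(6L+6)}$. Then \eqref{eq:cond} holds, $d\geq1$, and $d\geq c\rho^{\delta/(6L+6)}$. Appending zero waveforms, we may assume that $\Phi$ has exactly $k(L+1)-1$ samples.

The rectangle $D$ contains
\[
\Big\lfloor\frac{\be}{3R}\Big\rfloor\Big\lfloor\frac{\Om}{3R}\Big\rfloor\geq\frac{\be\Om}{36R^2}\geq2N
\]
squares of the lattice $3R\Z^2$. We can therefore choose $o_1,\dots,o_k\in\Z^2$ so that the sets $o_n+[-1,R]^2$ lie in $D$ and are at mutual distance at least $R$. Apply Proposition~\ref{prop:zero} to the maps $\Phi_n=\Phi\pi(o_n)$, normalize $\sum_n\norm{v_n}_2^2=1$, and put
\[
u=\sum_{n=1}^k\pi(o_n)U(\la_n)v_n,\qquad u_d=\sum_{n=1}^k\pi(o_n)U_d(\la_n)v_n .
\]
Then $\Phi u_d=0$.

By (a) and (b), $u$ is a sum of at most $k+3j\leq2N$ pulses with shapes in $V$ and $R$-separated positions in $D$. Hence $u=f-f'$ for two signals $f,f'\in\MP(N,V,D,\Delta)$. By (b), the energies of these pulses sum to at least $1/4$. Since $R$ is large, \eqref{eq:offdiag} with $b=R$ gives $\norm u_2^2\geq1/8$.

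Comparing \eqref{eq:U} with \eqref{eq:Ud}, we see that $u-u_d$ is a sum of terms $\pi(o_n+\bar p)g_{n,p}$ at distinct integer points, with $\norm{g_{n,p}}_*\leq\phi(\la_n-p)\,\epsilon_d\norm{v_n}_2$. By \eqref{eq:bessel},
\[
\norm{\Phi f-\Phi f'}_2=\norm{\Phi(u-u_d)}_2\leq\norm{u-u_d}_2\leq C\epsilon_d .
\]
Thus $\ka(\Phi)\geq c/\epsilon_d$. The theorem follows from \eqref{eq:eps} with the exponent $(6L+6)s$. \hfill$\square$

\medskip
The proof also covers noise that enters before sampling. The signals $f+(u_d-u)$ and $f'$ have identical samples, although $f$ and $f'$ have no pulse in common and the perturbation $u_d-u$ has norm at most $C\epsilon_d$. This statement does not depend on how the waveforms are normalized.

\subsection{The Role of Smoothness}

As in the classical theorem, good localization is what causes the obstruction. No fixed finite order of smoothness can replace the Schwartz assumption in Corollary~\ref{cor:threshold}.

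To see this, let $N=1$, $\be,\Om\geq1$, and $v(t)=t^re^{-t}\mathbf 1_{t>0}$ with an integer $r\geq1$. Sample $f=\alpha\pi(x,\nu)v$ with the two waveforms $t^le^{-t/\be+2\pi it}\mathbf 1_{t>0}$, $l=0,1$, whose norms are polynomial in $\be$. With $z=1+1/\be-2\pi i(\nu+1)$, the samples satisfy
\[
y_0=\alpha\,r!\,e^{(1-z)x}z^{-r-1},\qquad y_1/y_0=x+(r+1)/z .
\]
On $[0,\Om]$ the imaginary part of $1/z$ decreases in $\nu$ with slope at least $c\Om^{-2}$ in modulus. So the ratio determines $\nu$ and then $x$, after which $y_0$ determines $\alpha$. All these steps have Lipschitz constants polynomial in $\be\Om$. Two samples therefore give a polynomial gain, with an exponent that grows with $r$.

\section{Sampling at the Threshold}\label{sec:upper}

\subsection{Sampling System}

Our waveforms are random mixtures of an orthonormal basis of a finite dimensional space that captures most of the energy of every difference of two signals. They are analyzed with covering numbers. For a set $Y\subset\C^n$ that is closed under complex scaling, let $\mathcal N(Y,\epsilon)$ be the least number of complex lines such that each unit vector of $Y$ is within $\epsilon$ of one of them.

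\begin{lemma}\label{lem:random}
Let $K\geq1$ be an integer, $B\geq2$ and $n\leq BK$. Suppose that $\mathcal N(Y,\epsilon)\leq B^K\epsilon^{-(2K-2)}$ for $0<\epsilon<1$. If $K\leq m\leq2K$, there is an $m\times n$ matrix $\bG$ with $\norm\bG\leq1$ such that
\[
\norm{\mathbf y}_2\leq C\sqrt B\,(CB)^{K/(m-K+1)}\norm{\bG\mathbf y}_2\qquad\text{for all }\mathbf y\in Y,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:random}.
\end{proof}

\begin{lemma}\label{lem:variety}
If $Y$ is the cone over an irreducible complex projective variety of dimension $q$ and degree $e$, then $\mathcal N(Y,\epsilon)\leq e\,(4/\epsilon)^{2q}$ for $0<\epsilon<1$. In particular $\mathcal N(\C^n,\epsilon)\leq(4/\epsilon)^{2n-2}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:variety}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\emph{Step 1: differences of signals.} Let $b\geq1$ and $\Delta_V>2b$ be constants to be chosen, and let $u=f-f'$ with $f,f'$ in the class. Pair a pulse of $f$ with a pulse of $f'$ if their positions are within distance $b$. By separation, each pulse has at most one partner. Using \eqref{eq:comm}, write
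\begin{equation}\label{eq:clusters}
u=\sum_\la\pi(\la)g_\la .
\end{equation}
For an unpaired pulse, $\la$ is its position and $g_\la=v\in V$. For a pair, $\la$ is the position in $f$ and $g_\la=v+D_{r,\theta}v'$ with $v,v'\in V$ and $0\leq r\leq2b$. Let $\bv$ be the vector of all the shapes $v,v'$ that occur.

For an unpaired pulse, $\norm{g_\la}_*\leq C_1\norm{g_\la}_2$ with $C_1=C_1(V)$. The function $D_{r,\theta}v'$ is smooth in $(r,\theta)$ in the norm $\norm\cdot_*$, also at $r=0$, because it is an average of directional derivatives of $\pi(\cdot)v'$. By nondegeneracy and compactness, the quantities $\norm{g_\la}_*$, $\norm{g_\la}_2$ and $(\norm v_2^2+\norm{v'}_2^2)^{1/2}$ of a pair agree up to a factor $C_2=C_2(V,b)\geq C_1$.

The positions of unpaired pulses are $b$-separated. The position of a pair is at distance at least $\Delta_V-b$ from all other positions in \eqref{eq:clusters}. Choose $b\geq4C_0C_1^2$ and then $\Delta_V\geq b+4C_0C_2^2$. Apply \eqref{eq:offdiag} once to the cross terms between unpaired pulses, and once to the remaining cross terms. This gives
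\begin{equation}\label{eq:riesz}
\norm u_2^2\geq\frac12\sum_\la\norm{g_\la}_2^2\geq c\norm\bv_2^2 .
\end{equation}

\emph{Step 2: parameters.} Write each position as $\la=p+\sigma$ with $p\in\Z^2\cap D$ and $\sigma\in[0,1)^2$. After absorbing phases into the shapes,
\[
u=u(\boldsymbol\theta,\bv)=\sum_p\pi(p)\,\pi(\sigma_p)g_p ,
\]
where the points $p$ are distinct and $\boldsymbol\theta$ collects all the parameters $\sigma$, $r$ and $\theta$. Call the set of points $p$, each marked as paired or unpaired, the \emph{pattern} of $u$. Since $D$ contains at most $4aN$ integer points, there are at most $(Ca)^{2N}$ patterns.

Fix a pattern that involves $k\leq2N$ pulses. Then $\bv\in\C^{kL}$, and $\boldsymbol\theta$ ranges over a cube of bounded side in $\R^{2k}$. The function $u$ is linear in $\bv$, and by \eqref{eq:bessel}
\begin{equation}\label{eq:lip}
\norm{u(\boldsymbol\theta,\bv)-u(\boldsymbol\theta',\bv')}_2\leq C\big(\norm{\boldsymbol\theta-\boldsymbol\theta'}_\infty\norm\bv_2+\norm{\bv-\bv'}_2\big).
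\end{equation}

\emph{Step 3: reduction to finite dimension.} The functions $\pi(\sigma)g$ that arise from shapes of total norm one lie in a fixed compact set for the norm $\norm\cdot_*$. Let $V_1$ be the span of a finite $\eta$-net of this set, and let $\Pi$ be the orthogonal projection onto $\sum_{p\in\Z^2\cap D}\pi(p)V_1$. By \eqref{eq:bessel} and \eqref{eq:riesz},
\[
\norm{u-\Pi u}_2\leq C\eta\norm\bv_2\leq\tfrac12\norm u_2
\]
if $\eta$ is a sufficiently small constant. The rank of $\Pi$ is at most $CaN$.

\emph{Step 4: covering.} Let $Y$ be the set of all $\Pi u$. For each pattern, cover the range of $\boldsymbol\theta$ by $(C/\epsilon)^{2k}$ cubes of side $c\epsilon$, and cover the unit vectors $\bv$ to accuracy $c\epsilon$ by $(C/\epsilon)^{2kL-2}$ lines, using Lemma~\ref{lem:variety}. Since $\norm{\Pi u}_2\geq c\norm\bv_2$, inequality \eqref{eq:lip} yields
\[
\mathcal N(Y,\epsilon)\leq(Ca)^{2N}(C/\epsilon)^{2M-2}\leq(C'a)^M\epsilon^{-(2M-2)}.
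\]
Lemma~\ref{lem:random} applies with $K=M$ and $B=Ca$. The sampler $\Phi=\bG\Pi$ satisfies \eqref{eq:upper}.

On the grid, $u$ is a sum of at most $2N$ pulses at distinct grid points, and there are no parameters $\boldsymbol\theta$. The same argument then applies with $K=2NL$. \hfill$\square$

\section{Gaussian Pulses}\label{sec:gauss}

This section proves Theorem~\ref{thm:gauss}.

\subsection{Moments and Uniqueness}

Let $h_0,h_1,\dots$ be the orthonormal Hermite functions, with $h_0(t)=2^{1/4}e^{-\pi t^2}$. Associate with $\la=(x,\nu)$ the \emph{node} $\zeta=\sqrt\pi(x+i\nu)$, so that $D$ becomes the disc $\abs\zeta^2\leq A$. Up to a unimodular factor,
\[
\pi(\la)h_0=e^{-\abs\zeta^2/2}\sum_{l\geq0}\frac{\zeta^l}{\sqrt{l!}}\,h_l ;
\]
see \cite[Section 3.4]{G01}. A sum of $k$ pulses therefore has the form
\begin{equation}\label{eq:moments}
u=\sum_{l\geq0}\frac{\mu_l}{\sqrt{l!}}\,h_l,\qquad\mu_l=\sum_{n=1}^kc_n\zeta_n^l .
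\end{equation}
If $k\leq2N$ and $\mu_0=\dots=\mu_{2N-1}=0$, then $u=0$, because Vandermonde matrices with distinct nodes are invertible. The waveforms $h_0,\dots,h_{2N-1}$ thus prove part (i). This is Prony's classical argument.

\subsection{The Lower Bound}

It is convenient to let nodes collide. Given $(\zeta_1,\dots,\zeta_k,\mu_0,\dots,\mu_{k-1})\in\C^{2k}$, extend the sequence $\mu_l$ by the linear recurrence with characteristic polynomial $\prod_n(z-\zeta_n)$, and define $u$ by the first formula in \eqref{eq:moments}. Each $\mu_l$ is a polynomial in the parameters and grows at most exponentially in $l$, locally uniformly. So $u$ is a holomorphic map from $\C^{2k}$ to $L_2(\R)$. For distinct nodes it is a sum of $k$ pulses.

We use the normalized Hankel matrix of the Fock space, as in \cite{JPR87}:
\[
\bH=\Big(\frac{2^{-(l+l')/2}\mu_{l+l'}}{\sqrt{l!\,l'!}}\Big)_{l,l'\geq0}.
\]
By the binomial theorem its Frobenius norm equals $\norm u_2$. Let $H$ be the determinant of its upper left $k\times k$ block. It is a polynomial on $\C^{2k}$. For distinct nodes, with $w_n=\zeta_n/\sqrt2$,
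\begin{equation}\label{eq:factor}
\bH=\mathbf W\,\mathrm{diag}(c_n)\,\mathbf W^T,\qquad\mathbf W=\big(w_n^l/\sqrt{l!}\big)_{l\geq0,\ n\leq k}.
\end{equation}
The next two lemmas show that $H$ is large for suitable nodes, and very small when many nodes lie on the boundary of $D$.

\begin{lemma}\label{lem:start}
There is a parameter with $\abs{\zeta_n}^2\leq2k$ for all $n$, $\norm u_2\leq k$ and $\abs H\geq(2e)^{-k}$.
\end{lemma}

\begin{proof}
Take $c_n=e^{-\abs{w_n}^2}$, so that each pulse has norm one. By \eqref{eq:factor},
\[
\abs H=\Big\lvert\det\big(w_n^le^{-\abs{w_n}^2/2}/\sqrt{l!}\big)_{l<k,\ n\leq k}\Big\rvert^2 .
\]
Draw the $w_n$ independently and uniformly from the disc $\abs w^2\leq k$. The monomials are orthogonal on this disc for any radial weight. Expanding the determinant therefore gives
\[
\mathbb E\abs H=\frac{k!}{k^k}\prod_{l<k}\int_0^k\frac{y^le^{-y}}{l!}\,dy .
\]
Each integral is at least $1/2$, since the median of a gamma distribution lies below its mean $l+1\leq k$. Finally, $k!/k^k\geq e^{-k}$.
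\end{proof}

\begin{lemma}\label{lem:boundary}
If $j$ of the nodes satisfy $\abs{\zeta_n}^2=A$, then for every integer $t\geq1$
\[
\abs H\leq\Big(\frac{\norm u_2}{\sqrt k}\Big)^k\Big(\frac{2(k-1+t)}{A}\Big)^{tj}.
\]
\end{lemma}

\begin{proof}
By continuity we may assume that the nodes are distinct. List the $j$ boundary nodes first. Let $\bO$ be obtained from $\mathbf W$ by Gram--Schmidt orthonormalization of its columns, and let $\bO_k$ consist of its first $k$ rows. By \eqref{eq:factor}, $\bH=\bO\mathbf T\bO^T$ for a $k\times k$ matrix $\mathbf T$ of Frobenius norm $\norm u_2$. Hence
\[
\abs H=\abs{\det\mathbf T}\,\det(\bO_k^*\bO_k),\qquad\abs{\det\mathbf T}\leq(\norm u_2/\sqrt k)^k .
\]
The diagonal entries of $\bO_k^*\bO_k$ are at most one. By Fischer's inequality, its determinant is at most that of its leading $j\times j$ block. The latter equals $\det\boldsymbol\Gamma_k/\det\boldsymbol\Gamma_\infty$, where
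\[
\boldsymbol\Gamma_r=\Big(\sum_{l<r}\frac{(\overline{w_n}w_{n'})^l}{l!}\Big)_{n,n'\leq j}.
\]
Each $l$ contributes a positive semidefinite matrix. In $\boldsymbol\Gamma_\infty$ keep only the terms of index $l+t$ with $0\leq l<k$, and use $(l+t)!\leq l!\,(k-1+t)^t$. With $\mathbf S=\mathrm{diag}(w_n^t)_{n\leq j}$ this gives
\[
\boldsymbol\Gamma_\infty\succeq(k-1+t)^{-t}\,\mathbf S^*\boldsymbol\Gamma_k\mathbf S .
\]
Take determinants and use $\abs{w_n}^2=A/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(ii)]
If $\delta A<8$, the claimed bound is below one and there is nothing to prove. Otherwise set
\[
k=\lceil(1-\delta/2)M_*/2\rceil,\qquad t=\lfloor\delta A/8\rfloor\geq1 .
\]
Then $k\leq2N$ and $k\leq k-1+t\leq(1-\delta/4)A/2$, so $k\leq M_*/2$. Since $1-\delta\leq(1-\delta/2)^2$, we also have $2k-m\geq\delta k$.

Let $\Phi$ have $m$ samples and finite gain $\ka$. A sum of $k$ pulses in $D$ is a difference of two signals of the class. By continuity, $\norm u_2\leq\ka\norm{\Phi u}_2$ for every parameter with all nodes in $D$. Let $u_0$ be the signal of Lemma~\ref{lem:start}, whose nodes lie in $D$ because $2k\leq A$. Let $\mathcal K$ be the set of parameters with all nodes in $D$ and $\Phi u=\Phi u_0$. On $\mathcal K$ we have $\norm u_2\leq\ka k$. This bounds $\mu_0,\dots,\mu_{k-1}$, so $\mathcal K$ is compact.

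Among the maximizers of $\abs H$ on $\mathcal K$, choose one with the largest number $j$ of nodes on the boundary circle. We claim that $j\geq2k-m$. Suppose not. Hold those $j$ nodes fixed, restrict the others to the open disc, and impose $\Phi u=\Phi u_0$. These $m+j<2k$ holomorphic equations define an analytic subset of an open set in $\C^{2k}$. It is contained in $\mathcal K$ and has positive dimension at each of its points. By the maximum principle, $H$ is constant on the connected component through our maximizer. This component is not compact, since compact analytic sets in $\C^{2k}$ are finite. (For these facts see \cite{Ch89}.) Its closure therefore contains a point at which one more node lies on the circle. That point is again a maximizer, which contradicts the choice of $j$.

At the maximizer, Lemmas~\ref{lem:start} and~\ref{lem:boundary} give
\[
(2e)^{-k}\leq\abs H\leq(\ka\sqrt k)^k(1-\delta/4)^{t\delta k}.
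\]
Since $t\geq\delta A/8-1$ and $k\leq M_*/2$, it follows that
\[
\ka\geq\frac{e^{\delta^2t/4}}{2e\sqrt k}\geq\frac{e^{\delta^3A/32}}{\sqrt2\,e^{5/4}\sqrt{M_*}}\geq\frac{e^{\delta^3A/32}}{5\sqrt{M_*}}. \qedhere
\]
\end{proof}

\subsection{Sampling Without Separation}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(iii)]
Let $k=2N$, and let $u$ be as in \eqref{eq:moments} with nodes in $D$ and $\norm u_2=1$. We first show that $O(A)$ Hermite coefficients carry most of its energy, however close the nodes are.

Put $\widetilde\mu_l=\mu_lA^{-l/2}$ and $\widetilde\zeta_n=\zeta_nA^{-1/2}$. For $l<k$ we have $\abs{\widetilde\mu_l}\leq\sqrt{l!/A^l}\leq1$. For $\abs z<1$,
\[
\sum_{l\geq0}\widetilde\mu_lz^l=\frac{Q(z)}{\prod_n(1-\widetilde\zeta_nz)},
\]
where $Q$ is the part of degree below $k$ of $\big(\sum_{l<k}\widetilde\mu_lz^l\big)\prod_n(1-\widetilde\zeta_nz)$. On the circle $\abs z=1/2$ the numerator is at most $2(3/2)^k$ in modulus and the denominator is at least $2^{-k}$. Cauchy's estimate gives $\abs{\widetilde\mu_l}\leq2\cdot3^k2^l$. For $l\geq n_0:=\lceil400A\rceil$ we conclude that
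\[
\frac{\abs{\mu_l}}{\sqrt{l!}}\leq2\cdot6^l\Big(\frac{eA}{l}\Big)^{l/2}\leq2^{1-l}.
\]
Hence the projection $\Pi$ onto the span of $h_0,\dots,h_{n_0}$ satisfies $\norm{\Pi u}_2\geq1/2$.

The vector $(\mu_0,\dots,\mu_{n_0})$ is a combination of $k$ points of the rational normal curve of degree $n_0\geq2k$. The closure of the set of such combinations is an irreducible projective variety of dimension $2k-1$ and degree $\binom{n_0-k+1}{k}$ \cite{E88}. Rescaling the coordinates changes neither number. By Lemma~\ref{lem:variety}, the vectors $\Pi u$ lie in a cone $Y$ with
\[
\mathcal N(Y,\epsilon)\leq(CA/N)^{2N}(4/\epsilon)^{8N-2}.
\]
Apply Lemma~\ref{lem:random} with $K=4N$ and $B=CA/N$, and take $\Phi=\bG\Pi$.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Multipulse and Radar Signals}

The system of \cite{ME12} handles arbitrary shapes within the essential bandwidth and has a convex decoder. It treats a radar signal as occupying $N$ time slots and up to $N$ frequency bands, so its sample count is of order at least $N^2$ when the Doppler shifts are far apart. Our shape model is narrower, but the lower bound applies to all waveforms, including those of \cite{ME12}. The count $2NL$ on a grid is the familiar one for finite unions of subspaces \cite{LD08}. We included it to compare the two models under the same notion of stability.

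Off-grid delay-Doppler recovery with pulse trains is studied in \cite{BGE11} and \cite{BE14}, where the sample counts refer to particular receivers. Convex recovery for a random probing signal is analyzed in \cite{HMS16}. Aubel and B\"olcskei \cite{AB15} show that $1/2$ is the critical density of delay-Doppler pairs for stable identification when the entire response is observed. Theorem~\ref{thm:gauss} exhibits a second critical density, $1/4$, at which stable linear compression of Gaussian echoes below the time-bandwidth product ends. We know of no earlier lower bound for this model that holds for arbitrary waveforms and exceeds the count needed for uniqueness.

\subsection{Topological Obstructions}

The winding argument for the Zak transform is classical \cite{BHW95}. It was made quantitative by Nitzan and Olsen \cite{NO13}, and its formulation by Chern numbers is well known in the theory of Wannier functions \cite{MPPT18}. These results concern bases.

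That roughly twice the dimension of a set is a sufficient number of generic measurements is also classical \cite{SYC91}, and Lemma~\ref{lem:random} is a standard quantitative form of this fact. Lower bounds for injectivity have been obtained from embedding obstructions \cite{HMW13}, from Chern classes on configuration spaces \cite{BCLZ16}, and from projective dimension counts \cite{KK17}. An obstruction to injectivity cannot give our threshold, because by Theorem~\ref{thm:gauss}(i) injectivity can hold with half as many samples. The new step is to introduce the topology by gluing, and then to show by counting that the seams cannot absorb it. Bounding the topology of a smooth map through polynomial approximation and B\'ezout's theorem is an idea of Yomdin; see \cite{YC04}.

\section{Conclusions}

For separated Schwartz pulses from a nondegenerate $L$-dimensional space, with off-grid delays and Doppler shifts in a large square, a polynomial noise gain is possible with $2N(L+1)$ samples and impossible with fewer. The Balian--Low phenomenon thus costs exactly two samples per pulse, whatever waveforms are used. For Gaussian pulses at density at most $1/4$, the gain changes from exponential to bounded at four samples per pulse.

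The results concern nonadaptive complex linear samplers and guarantees that hold for all signals at once. They do not exclude smaller counts for typical signals, for adaptive samplers, or for samplers that are only real linear. Our upper bounds do not come with a decoder that is efficient for large $N$. It also remains open whether, for pulses other than the Gaussian, the gain below the threshold must diverge as $N$ grows at a fixed density.

\appendices

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}

Let $\bG_0$ be an $m\times n$ matrix with independent standard complex Gaussian entries. Since $\mathbb E\norm{\bG_0}\leq C(\sqrt m+\sqrt n)$ \cite{V18} and $n\leq Bm$, with probability at least $3/4$ we have $\norm{\bG_0}\leq T\sqrt m$, where $T=C\sqrt B\geq1$. For a unit vector $\mathbf y$, the variable $\norm{\bG_0\mathbf y}_2^2$ has density $y^{m-1}e^{-y}/(m-1)!$. Hence for $0<t<1$
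\[
\Pr\big(\norm{\bG_0\mathbf y}_2\leq t\sqrt m\big)\leq\frac{(t^2m)^m}{m!}\leq(et^2)^m .
\]
Take a covering of $Y$ by lines with $\epsilon=t/(4T)$, and choose a unit vector on each line. The probability that one of these vectors has an image of norm at most $t\sqrt m$ is at most
\[
B^K(4T/t)^{2K-2}(et^2)^m\leq(CB)^{2K}t^{2(m-K+1)}.
\]
This is at most $1/4$ for $t=\frac12(CB)^{-K/(m-K+1)}$. Fix a matrix for which both good events hold.

Every unit vector $\mathbf y\in Y$ is within $\epsilon$ of a vector of norm at least $1/2$ on one of the lines. Therefore
\[
\norm{\bG_0\mathbf y}_2\geq t\sqrt m/2-\epsilon T\sqrt m=t\sqrt m/4 .
\]
The matrix $\bG=\bG_0/(T\sqrt m)$ has norm at most one and satisfies $\norm{\mathbf y}_2\leq(4T/t)\norm{\bG\mathbf y}_2$ on $Y$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:variety}}\label{app:variety}

Give projective space the metric defined by the sine of the angle between two lines. We use two results from \cite{Ch89}. By Wirtinger's theorem, the Fubini--Study volume of the variety is its degree $e$ times $\pi^q/q!$. By Lelong's inequality, an analytic set of pure dimension $q$ through the center of a Euclidean ball of radius $r$ has volume at least $r^{2q}\pi^q/q!$ in that ball.

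Consider the standard affine chart centered at a point of the variety. On its unit ball the Fubini--Study metric tensor is at least $1/4$ of the Euclidean one, and the sine distance to the center is at most the Euclidean distance. So the part of the variety within sine distance $\epsilon/2$ of the point has volume at least $(\epsilon/4)^{2q}\pi^q/q!$. Consequently, a maximal set of points of the variety at mutual distances above $\epsilon$ has at most $e\,(4/\epsilon)^{2q}$ elements. The corresponding lines form the required covering. \hfill$\square$

\end{document}
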